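# STABLE RECOVERY BY $\ell_p$ MINIMIZATION WITHOUT DECOMPOSING THE TAIL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Saab, Chartrand and Yılmaz on the recovery of sparse and compressible signals from noisy measurements by $\ell_p$ minimization, $0<p\le 1$. Earlier arguments break the tail of the error into sparse pieces and estimate each piece. Here the tail is kept whole and is controlled by one use of the Cauchy–Schwarz inequality and one use of Bernoulli's inequality. We obtain the full theorem, including its explicit constants. For $p<1$ the same argument gives smaller constants under a weaker restricted isometry condition.

***Index Terms*—** Compressed Sensing, $\ell_p$ Minimization, Restricted Isometry Constants, Stability

## 1. INTRODUCTION

Suppose that a signal $x\in\mathbb R^N$ is observed through a matrix $A\in\mathbb R^{M\times N}$, giving

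$$b=Ax+e,\qquad \|e\|_2\le\epsilon. \tag{1}$$

Fix $0<p\le1$. Throughout, $x^*$ is any global minimizer of

$$P_p^\epsilon:\quad \min_z\|z\|_p^p\quad\text{subject to}\quad\|b-Az\|_2\le\epsilon. \tag{2}$$

We write $x_S$ for the vector that keeps the $S$ largest entries of $x$ and is zero elsewhere. "Largest" always refers to magnitude, with ties broken arbitrarily. For an index set $T$, the vector $x_T$ keeps the entries in $T$, and $A_T$ is the corresponding column submatrix. The restricted isometry constant $\delta_m$ is the least $\delta\ge0$ such that

$$(1-\delta)\|c\|_2^2\le\|Ac\|_2^2\le(1+\delta)\|c\|_2^2 \tag{3}$$

whenever $c$ has at most $m$ nonzero entries.

Candès, Romberg and Tao [1] bounded $\|x^*-x\|_2$ in terms of these constants for $p=1$, and Chartrand [2] treated exact recovery for $p<1$. Saab, Chartrand and Yılmaz [3] proved a common generalization. To state it, let $S$ and $kS$ be positive integers and put

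$$q=\frac2p-1\ge1,\qquad \rho=k^{p/2-1},\qquad \theta=(qk^q)^{-p/2}=q^{-p/2}\rho,$$

$$\alpha=(1-\delta_{(k+1)S})^{p/2},\qquad \beta=(1+\delta_{kS})^{p/2},\qquad \sigma=\frac{\|x-x_S\|_p^p}{S^{1-p/2}}.$$

The hypotheses below all force $\delta_{(k+1)S}<1$. For $0\le t<\alpha/\beta$, define the increasing functions

$$C(t)=\frac{2\sqrt{1+\theta^{2/p}}}{(\alpha-t\beta)^{1/p}},\qquad
C^{(1)}(t)=\frac{2^p(1+\theta)}{\alpha-t\beta},\qquad
C^{(2)}(t)=2\theta\left[1+\frac{(1+t)\beta}{\alpha-t\beta}\right].$$

Their values at $t=\rho$ are exactly the constants $C_{S,k,p}$, $C^{(1)}_{S,k,p}$ and $C^{(2)}_{S,k,p}$ of [3].

**Theorem 1** [3, Theorems 4 and 5] *Let $k>1$ and suppose that*

$$\delta_{kS}+k^q\delta_{(k+1)S}<k^q-1. \tag{4}$$

*If $x$ is $S$-sparse, then $\|x^*-x\|_2\le C(\rho)\,\epsilon$. For arbitrary $x$,*

$$\|x^*-x\|_2^p\le C^{(1)}(\rho)\,\epsilon^p+C^{(2)}(\rho)\,\sigma.$$

The difficulty is that (3) applies only to sparse vectors, while the tail of the error $x^*-x$ is not sparse. The simplest proof we know, outlined in [3] and expanded in [4], follows [1]: it sorts the tail and cuts it into blocks of size $kS$. Foucart and Lai [5] also use blocks, under a different hypothesis. A second method, due to Cai and Zhang [6] and adapted to $p<1$ by Song and Xia [7], writes the tail as a convex combination of sparse vectors. It allows a weaker hypothesis than (4), but needs a decomposition lemma and a longer computation, and it gives different error bounds.

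In what follows we leave the tail $v$ intact and apply (3) to the columns indexed by the largest entries of $A^{\mathsf T}Av$. Section 2 states the results, Section 3 proves them without appeal to any of the cited work, and Section 4 compares the constants.

## 2. STABLE RECOVERY OF SPARSE AND COMPRESSIBLE SIGNALS

We prove Theorem 1 with $\theta$ in place of $\rho$. In both statements $S$ and $kS$ are positive integers, and $k>1$ is not required.

**Theorem 2 (Sparse Case)** *If $x$ is $S$-sparse and*

$$\delta_{kS}+qk^q\,\delta_{(k+1)S}<qk^q-1, \tag{5}$$

*then $\|x^*-x\|_2\le C(\theta)\,\epsilon$.*

**Theorem 3 (General Case)** *If (5) holds, then for every $x\in\mathbb R^N$,*

$$\|x^*-x\|_2^p\le C^{(1)}(\theta)\,\epsilon^p+C^{(2)}(\theta)\,\sigma.$$

These two statements contain Theorem 1. Indeed, (4) reads $1+\delta_{kS}<k^q(1-\delta_{(k+1)S})$, that is, $\rho\beta<\alpha$. In the same way, (5) says that $\theta\beta<\alpha$. Since $\theta\le\rho$, condition (4) implies (5), and each constant at $\theta$ is at most its value at $\rho$. For $p<1$ it is strictly smaller.

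### Remarks

*What is simpler.* The proof in [3] partitions the tail, applies the triangle inequality and (3) block by block, and sums a comparison of each block with its predecessor. To bound the $\ell_2$ norm of the tail, it also needs a separate decay estimate for the sorted entries and a bound on the resulting series. Lemma 4 below replaces all of these steps. Both of its conclusions come from one scalar inequality, (6), together with a single line of Cauchy–Schwarz.

*What is borrowed.* The split of the error into a sparse head and a tail, the use of feasibility and minimality, and the final absorption step come from [1, 3]. The first bound in Lemma 4 appears in [3, (13)] and is a by-product here. The second is related to the inequality $\|Av\|_2\le\sqrt{1+\delta_m}\,(\|v\|_2+\|v\|_1/\sqrt m)$ of Needell and Tropp [8, Proposition 3.5]. Selecting the largest entries of $A^{\mathsf T}Av$ is familiar from greedy algorithms such as theirs, and our weighted Cauchy–Schwarz step is the one used in Schur's test. Random sampling gives another block-free way to pass from sparse to general vectors; see [9, Lemma 2.7] for the lower isometry bound.

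*The constant $C^{(2)}$.* Carrying out the outline in [3] gives $q^{p/2}+\rho$ where $C^{(2)}(\rho)$ has $1+\rho$. This constant, which is larger for $p<1$, is the one stated in the later paper [4, Theorem 2.1]. Theorem 3 shows that the smaller constant printed in [3] is nevertheless valid.

## 3. PROOFS

**Lemma 4** *Let $m$ be a positive integer, let $w\in\mathbb R^N$, and let $v$ be obtained from $w$ by setting its $m$ largest entries to zero. Put $R=\|w\|_p/\sqrt{qm^q}$. Then*

$$\|v\|_2\le R\qquad\text{and}\qquad\|Av\|_2\le\sqrt{1+\delta_m}\,R.$$

**Proof.** We may assume that $v\ne0$ and, by scaling, that $\|v\|_\infty=1$. Write $\|v\|_1=ms$. The $m$ deleted entries have magnitude at least $1$, and $|v_i|^p\ge|v_i|$, so $\|w\|_p^p\ge m(1+s)$. Since $2/p=q+1$, and $(1+s)^q\ge qs$ by Bernoulli's inequality,

$$R^2\ge\frac mq(1+s)^{q+1}\ge ms(1+s). \tag{6}$$

The first claim follows because $\|v\|_2^2\le\|v\|_1=ms$.

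Now let $y=A^{\mathsf T}Av$, let $I$ index its $m$ largest entries, and put $L=\|y_I\|_2^2$. We have $|v_i|\le1$ on $I$ and $y_i^2\le L/m$ off $I$. By Cauchy–Schwarz and (6),

$$\|Av\|_2^4=\langle v,y\rangle^2\le\|v\|_1\sum_i|v_i|\,y_i^2\le ms\,(L+sL)\le R^2L.$$

A matrix and its transpose have the same operator norm, so (3) gives $L=\|A_I^{\mathsf T}Av\|_2^2\le(1+\delta_m)\|Av\|_2^2$. The second claim follows. ∎

**Estimates common to both theorems.** We use the inequality $(a+c)^p\le a^p+c^p$ for $a,c\ge0$. Let $h=x^*-x$, let $T$ index the $S$ largest entries of $x$, and take $v$ and $R$ from Lemma 4 with $w=h_{T^c}$ and $m=kS$. Then $u=h-v$ is $(k+1)S$-sparse, agrees with $h$ on $T$, and has support disjoint from that of $v$.

Since $x$ is feasible for (2),

$$\|x\|_p^p\ge\|x+h\|_p^p\ge\|x_T\|_p^p-\|h_T\|_p^p+\|w\|_p^p-\|x_{T^c}\|_p^p.$$

Rearranging and applying Hölder's inequality on $T$, we get

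$$\|w\|_p^p\le\|h_T\|_p^p+2\|x_{T^c}\|_p^p\le S^{1-p/2}\big(\|u\|_2^p+2\sigma\big).$$

By definition $R^p=\theta S^{p/2-1}\|w\|_p^p$, so

$$R^p\le\theta\big(\|u\|_2^p+2\sigma\big). \tag{7}$$

Feasibility of both $x$ and $x^*$ gives $\|Ah\|_2\le2\epsilon$. Hence, by (3) and Lemma 4,

$$\alpha\|u\|_2^p\le\|Au\|_2^p\le\|Ah\|_2^p+\|Av\|_2^p\le(2\epsilon)^p+\beta R^p.$$

We insert (7) and use $\theta\beta<\alpha$, which is (5), to obtain

$$\|u\|_2^p\le\frac{(2\epsilon)^p+2\theta\beta\sigma}{\alpha-\theta\beta}. \tag{8}$$

**Proof of Theorem 2.** Here $\sigma=0$. By Lemma 4, (7) and (8),

$$\|h\|_2^2=\|u\|_2^2+\|v\|_2^2\le(1+\theta^{2/p})\|u\|_2^2\le C(\theta)^2\epsilon^2.\qquad∎$$

**Proof of Theorem 3.** By the same three facts,

$$\|h\|_2^p\le\|u\|_2^p+\|v\|_2^p\le(1+\theta)\|u\|_2^p+2\theta\sigma\le C^{(1)}(\theta)\,\epsilon^p+C^{(2)}(\theta)\,\sigma.\qquad∎$$

## 4. NUMERICAL COMPARISON

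Take $p=1/2$ and $k=3$, so that $q=3$, $\rho=3^{-3/4}$ and $\theta=1/3$. Condition (4) is then $\delta_{3S}+27\delta_{4S}<26$, whereas (5) is $\delta_{3S}+81\delta_{4S}<80$. Evaluating the formulas at $\delta_{3S}=\delta_{4S}=1/2$ gives the following values.

| | $C$ | $C^{(1)}$ | $C^{(2)}$ |
|---|---|---|---|
| [4, Theorem 2.1] | – | 5.31 | 4.31 |
| Theorem 1, as stated in [3] | 15.93 | 5.31 | 3.65 |
| Theorems 2 and 3 | 9.03 | 3.99 | 2.75 |

For $p<1$ one may also take $k=1$, and then (5) holds as soon as $\delta_{2S}<1-p$. These gains are a side effect of the shorter argument. We do not claim that (5) is the weakest known sufficient condition; see [7, 10] for work aimed at that question.
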